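# Instability of balanced truncation adjoints for heat equations with separated control and observation

Claude

*Autonomous unpublished manuscript*

In this paper we study reduced-order adjoint equations in which a state-dependent potential is projected onto the balanced truncation bases of the linear part. We consider the heat equation with one control and one averaged observation, acting on smooth subdomains that are either apart or strictly nested. Let $\sigma_\ell$ be the last retained Hankel singular value. For infinitely many orders $\ell$, a nonnegative smooth potential of size $\sigma_\ell^{1/2-\varepsilon}$ makes the reduced adjoint unstable, with a growth rate of order at least $\log^2\sigma_\ell$. Consequently, for a cubic heat equation with a suitable, arbitrarily small source and a generic target, the reduced gradients are unbounded as $\ell\to\infty$. For a rod controlled and observed at opposite ends, convergence fails whenever both heat transfer coefficients differ from their common nominal value. The instability is absent when the control and observation domains coincide.

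Keywords: Optimal control, adjoint equation, balanced truncation, Hankel operator, Petrov-Galerkin projection

AMS Subject Classification: 49M05; 93B11; 93C20; 47B35; 65M60

## 1 Introduction

Balanced truncation [11] approximates a stable linear system by a stable one, with an error of at most twice the sum of the neglected Hankel singular values. This remains true for infinite dimensional systems with a nuclear Hankel operator [6, 7]. It is therefore tempting to reuse the balanced bases of a linear model for nearby nonlinear or time-varying models, see, e.g., [8].

De Los Reyes and Stykel [2] proposed such a reuse for the optimal control of semilinear evolution equations. They solve the state equation in full and reduce only the adjoint. The bases are computed once, without the state-dependent term, and that term is projected onto them at every iteration. Their estimate of the gradient error [2, Lemma 3.3] contains the balanced truncation bound and two further constants, one of which depends on the *projected* state-dependent term. This raises a question about the order $\ell$. Does the reduced gradient converge as $\ell\to\infty$? Is it at least accurate when $\ell$ is large and the state-dependent term is small?

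Several warnings are known. Balancing transformations can be ill-conditioned [16], and projected linear systems can have unstable modes [3]. Otto, Padovan and Rowley [13] give examples in which balanced projections of nonlinear systems perform poorly away from equilibrium. Padovan [14] displays spatially separated trial and test modes for a non-normal Ginzburg-Landau operator. These works concern finite dimensional systems or computed examples. We know of no earlier divergence theorem for increasing order, in particular none for a self-adjoint generator with a small dissipative perturbation.

In this paper, we answer both questions in the negative for the heat equation with one input and one output. We assume that the control and observation domains are smooth and either apart or strictly nested. They may be arbitrarily close to each other. Along a sequence of orders, the balanced projections have norm $\sigma_\ell^{-1+o(1)}$, which is the largest possible exponent (Theorem 4.3). Along a sequence of orders, a time-independent potential $q\ge0$ of size $\sigma_\ell^{1/2-\varepsilon}$, in any prescribed $C^k$ norm, destabilizes the reduced adjoint (Theorem 4.4). Since $\sigma_\ell\le Ce^{-c_0\sqrt\ell}$, these potentials are very small. They can be combined into one smooth state at which the reduced gradients are unbounded for generic targets (Theorem 4.5). For a rod no construction is needed: every change of both heat transfer coefficients destroys convergence (Theorem 5.1). In contrast, equal control and observation domains give an error bound that is linear in the potential, uniformly in $\ell$ (Proposition 3.3).

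The cause is that the impulse response is smooth at $t=0$, whereas the balanced modes are not smooth in space. Their jumps at the two interfaces reveal the initial values of the Hankel eigenfunctions. A potential concentrated near both interfaces uses this to close a feedback loop whose gain is almost $1/\sigma_\ell$. The loop exists only in the reduced model.

The paper is organized as follows. Section 2 states the control problem and the reduced adjoint. Section 3 contains the estimates that depend only on the Hankel operator. The instability and divergence theorems are proved in Section 4, and the rod is treated in Section 5.

## 2 Optimal control problem

We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the inner products of $L^2(\Omega)$ and $L^2(0,\infty)$, and $|\cdot|$ for the Euclidean norm. A hat denotes the Laplace transform, and $e_\mu(t)=e^{-\mu t}$.

### 2.1 *State and adjoint equations*

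Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected domain with $C^\infty$ boundary, and let $A$ be its Dirichlet Laplacian. Let $\Omega_c,\Omega_o$ be nonempty open sets with $C^\infty$ boundaries and closures in $\Omega$. Their indicator functions are $b$ and $c$, respectively. We call the two sets *collocated* if they are equal. We call them *separated* if their closures are disjoint or the closure of one is contained in the other.

Given $\alpha>0$, a target $z\in L^2(0,T)$ and a source $f$, consider

$$
\begin{aligned}
\text{minimize}\quad&\mathcal J(u)=\frac12\int_0^T\big((c,y)-z\big)^2dt+\frac\alpha2\int_0^Tu^2dt\\
\text{subject to}\quad&\partial_ty-Ay+y^3=f+bu,\qquad y(0)=0.
\end{aligned}\tag{1}
$$

The gradient is $\alpha u-\mathcal G(q)r$, where $q=3y^2$, $r=z-(c,y)$, and

$$
\mathcal G(q)r=(b,p),\qquad-\partial_tp=Ap-qp+cr,\quad p(T)=0.\tag{2}
$$

We regard $\mathcal G(q)$ as an operator on $L^2(0,T)$. By the energy estimate it is bounded uniformly in $q\ge0$.

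### 2.2 *Reduced-order adjoint system*

We apply the reduction of [2] before space discretization. Put $\mathcal R_cv=\int_0^\infty e^{tA}c\,v(t)\,dt$, and define $\mathcal R_b$ in the same way. The Gramians of (2) with $q=0$ are $\mathcal R_c\mathcal R_c^\star$ and $\mathcal R_b\mathcal R_b^\star$. The Hankel operator $\mathcal H=\mathcal R_b^\star\mathcal R_c$ is compact and self-adjoint on $L^2(0,\infty)$, and

$$
(\mathcal Hv)(t)=\int_0^\infty h(t+\tau)v(\tau)\,d\tau,\qquad h(t)=(b,e^{tA}c).
$$

Let $\lambda_j$ be its nonzero eigenvalues, ordered so that $\sigma_j=|\lambda_j|$ is nonincreasing, and let $v_j$ be real orthonormal eigenfunctions. An order $\ell$ is *admissible* if $\sigma_\ell>\sigma_{\ell+1}$. Only admissible orders are considered. Up to scaling, the balanced trial and test functions are

$$
\phi_j=\mathcal R_cv_j,\qquad\psi_j=\mathcal R_bv_j,\qquad(\psi_i,\phi_j)=\lambda_i\delta_{ij}.
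$$

The reduced adjoint $\tilde p(t)\in\operatorname{span}\{\phi_1,\dots,\phi_\ell\}$ satisfies $\tilde p(T)=0$ and

$$
-(\partial_t\tilde p,\psi_i)+(\nabla\tilde p,\nabla\psi_i)+(q\tilde p,\psi_i)=r\,(c,\psi_i),\qquad i\le\ell.\tag{3}
$$

We set $\tilde{\mathcal G}_\ell(q)r=(b,\tilde p)$. The *reduced gradient* is $\alpha u-\tilde{\mathcal G}_\ell(q)r$.

### 2.3 *Impulse response*

Most of the analysis uses only the following property.

**(H)** For $t>0$ we have $h(t)=\sum_{\mu\in\mathcal M}h_\mu e^{-\mu t}$, where $\mathcal M$ is a sequence of positive numbers increasing to infinity, $h_\mu\ne0$, and $\sum|h_\mu|\mu^{-3/4}<\infty$. Moreover, $h\in C^\infty[0,\infty)$ and $h'(0)=0$.

LEMMA 2.1 *For separated domains,* (H) *holds, and $g(s):=s\hat h(s)-h(0)$ satisfies $|g(s)|\ge e^{-C_0\sqrt s}$ for $s\ge1$, with a constant $C_0>0$.*

*Proof* The eigenfunction expansion gives the series, with $\sum|h_\mu|\le\|b\|\|c\|$. Near $\partial\Omega_c$ the function $c$ is locally constant. Hence $e^{tA}c-c$, extended by zero to $t<0$, solves the heat equation there and is smooth. It follows that $h'(t)=\int_{\partial\Omega_c}\partial_ne^{tA}c$ is smooth and vanishes to infinite order at $t=0$.

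If the closures are disjoint, then $h(0)=0$ and $h\ge0$. In the nested case we may assume $\overline{\Omega}_c\subset\Omega_o$, since $h$ is symmetric in $b$ and $c$. Then $h(0)-h(t)\ge(b,e^{tA}(1-c))$ by the maximum principle. On compact subsets of $\Omega$, the heat kernel is at least $c_0e^{-C/t}$ for $0<t\le1$, see [1]. In both cases $h(t)-h(0)$ therefore has one sign and modulus at least $c_1e^{-C/t}$ on $(0,1]$. Integration over $s^{-1/2}/2\le t\le s^{-1/2}$ gives the bound on $g$. Finally, $\mathcal M$ is infinite, because otherwise $h'$ would be analytic at $0$ and hence zero. □

## 3 Balanced truncation

In this section we assume (H), except in Proposition 3.3(ii). We abbreviate $\sigma=\sigma_\ell$ and $L=\log(1/\sigma)$. The notation $X\preceq Y$ means that $|X|\le C_\varepsilon\sigma^{-\varepsilon}Y$ for every $\varepsilon>0$, with $C_\varepsilon$ independent of $\ell$.

### 3.1 *Reduced matrices*

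Let $P$ be the orthogonal projection onto $\mathcal U_\ell=\operatorname{span}\{v_1,\dots,v_\ell\}$.

LEMMA 3.1 *The operator $\mathcal H$ has infinite rank, and $\sigma_\ell\le Ce^{-c_0\sqrt\ell}$. For each fixed $k$,*

$$
\|v\|_{H^k}\preceq\|v\|\quad(v\in\mathcal U_\ell),\qquad\|(I-P)\mathcal Hw\|_{H^k}\preceq\sigma\|w\|,\qquad\|(I-P)h\|_{H^k}\preceq\sigma.\tag{4}
$$

*Proof* We have $\mathcal Hw=\sum h_\mu\hat w(\mu)e_\mu$. By uniqueness of Dirichlet series, $\ker\mathcal H$ is the orthogonal complement of the $e_\mu$, $\mu\in\mathcal M$, so the rank is infinite.

The decay estimate is of a known type, cf. [12]. Let $\mu_1=\min\mathcal M$. The terms with $\mu\ge2^n\mu_1$ contribute an operator of norm $O(2^{-n/4})$. On each of the remaining $n$ dyadic intervals, expand $\mu\mapsto e_\mu$ about the midpoint. Keeping $n$ Taylor terms gives a relative error $O(3^{-n})$ in $L^2(0,\infty)$. Thus $\sigma_{n^2+1}\le C2^{-n/4}$.

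All derivatives of $h$ decay exponentially, so $\mathcal H:L^2\to H^N$ is bounded for every $N$. Hence $\|v\|_{H^N}\le C_N\sigma^{-1}\|v\|$ on $\mathcal U_\ell$. Interpolation with $L^2$ and $N\to\infty$ gives the first estimate in (4). Since $\langle h,w\rangle=(\mathcal Hw)(0)$, we have $h=\sum_j\lambda_jv_j(0)v_j$. The other two estimates now follow from $\sum_{j>\ell}\sigma_j^{1-\varepsilon}\le\sigma^{1-2\varepsilon}\sum_j\sigma_j^\varepsilon$. □

In particular, $\ell\le CL^2\preceq1$ for large $\ell$. For $i,j\le\ell$ define

$$
\Lambda=\operatorname{diag}(\lambda_j),\qquad\beta_j=v_j(0),\qquad\gamma_j=v_j'(0),\qquad\tilde A_{ij}=\langle v_i',v_j\rangle.
$$

Integration by parts and the identity $\lambda_iv_i'(t)=\int h'(t+\tau)v_i(\tau)d\tau$ give the classical relations, cf. [5, 6],

$$
\tilde A+\tilde A^\top=-\beta\beta^\top,\qquad\Lambda\tilde A=\tilde A^\top\Lambda,\qquad(\lambda_i+\lambda_j)\tilde A_{ji}=-\lambda_i\beta_i\beta_j.\tag{5}
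$$

The third follows from the first two. By (4), $|\beta|,|\gamma|,\|\tilde A\|\preceq1$. The resolvent $R=R(s)=(s-\tilde A)^{-1}$ satisfies $\|R\|\le1/\operatorname{Re}s$ for $\operatorname{Re}s>0$, and $\Lambda R=R^\top\Lambda$.

We have $(c,\psi_j)=(b,\phi_j)=\lambda_j\beta_j$. Using $\widehat{v'}(\mu)=\mu\hat v(\mu)-v(0)$ and (5), we also obtain

$$
(\nabla\phi_j,\nabla\psi_i)=\sum_\mu\mu h_\mu\hat v_i(\mu)\hat v_j(\mu)=\lambda_j(\tilde A_{ij}+\beta_i\beta_j)=-\lambda_i\tilde A_{ij}.\tag{6}
$$

After reversal of time, (3) therefore becomes

$$
\dot\xi=(\tilde A-\tilde F(q))\xi+\beta r,\quad\xi(0)=0,\qquad\tilde F(q)_{ij}=\lambda_i^{-1}(q,\psi_i\phi_j),\tag{7}
$$

with output $\beta^\top\Lambda\xi$.

### 3.2 *Error bounds*

LEMMA 3.2 *Let $G_0=\beta^\top\Lambda R\beta$, $G_1=\gamma^\top\Lambda R\beta$ and $G_2=\gamma^\top\Lambda R\gamma$. Uniformly for $1\le s\le L^3$,*

$$
G_0-\hat h(s)\preceq\sigma,\qquad G_1-g(s)\preceq\sigma,\qquad G_2-sg(s)\preceq\sigma.
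$$

*Proof* Let $w=\sum(R\beta)_jv_j$. Then $\|w\|\preceq1$, $G_0=\langle h,w\rangle$, and $\langle sv-v',w\rangle=v(0)$ for $v\in\mathcal U_\ell$. The function $k=\mathcal He_s$ satisfies $sk-k'=h$ and $k(0)=\hat h(s)$. Taking $v=Pk$ and using (4) proves the first estimate.

The vector $e=\Lambda\gamma-\tilde A^\top\Lambda\beta$ has entries $\langle(h-Ph)',v_i\rangle$, so $|e|\preceq\sigma$. For every vector $x$,

$$
\gamma^\top\Lambda Rx=s\beta^\top\Lambda Rx-\beta^\top\Lambda x+e^\top Rx.
$$

Take $x=\beta$ and then $x=\gamma$. Since $\beta^\top\Lambda\beta=(Ph)(0)$, $\beta^\top\Lambda\gamma=(Ph)'(0)$ and $h'(0)=0$, the remaining estimates follow from (4). □

The next result shows when the reduction is safe. Put $\delta_\ell=2\sum_{j>\ell}\sigma_j$.

PROPOSITION 3.3 *There is a constant $C$, depending only on $T$ and the domains, such that the following holds for all bounded $q=q(t,x)\ge0$.*

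*(i) For separated domains, $\|\tilde{\mathcal G}_\ell(q)-\mathcal G(q)\|\le\delta_\ell+C\|q\|_\infty\exp(C\|q\|_\infty/\sigma_\ell)$.*

*(ii) For collocated domains, $\|\tilde{\mathcal G}_\ell(q)-\mathcal G(q)\|\le\delta_\ell+C\|q\|_\infty$.*

*Proof* In both cases $\mathcal H$ is nuclear, so $\|\tilde{\mathcal G}_\ell(0)-\mathcal G(0)\|\le\delta_\ell$ by the balanced truncation bound [6, 7]. The energy estimate gives $\|\mathcal G(q)-\mathcal G(0)\|\le C\|q\|_\infty$. In case (ii), $\psi_j=\phi_j$, so the same energy estimate applies to (3).

In case (i), $Q=\Lambda\tilde F(q)$ satisfies $\|Q\|\le C\|q\|_\infty$. By (5),

$$
\tfrac d{dt}|\xi|^2\le r^2+2\sigma^{-1}\|Q\||\xi|^2.
$$

The outputs with and without $q$ differ by $\int_0^t\beta^\top e^{(t-\tau)\tilde A^\top}Q\xi(\tau)\,d\tau$. The first relation in (5) gives $\int_0^\infty(\beta^\top e^{t\tilde A^\top}x)^2dt\le|x|^2$. The inequalities of Gronwall and Minkowski complete the proof. □

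### 3.3 *A large transfer function*

Let $\nu$ be a finite measure on $[0,\infty)$ with $\mu|\hat\nu(\mu)|\to\infty$ as $\mu\to\infty$. Set

$$
\rho_j=\int v_j\,d\nu,\qquad E_\ell(s)=\rho^\top R(s)\Lambda^{-1}\rho.
$$

By (4), $|\rho|\preceq1$. The main example is the unit mass at $0$, for which $\rho=\beta$.

LEMMA 3.4 *For every $\varepsilon>0$ there are infinitely many $n$ with $|\rho_n|\ge\sigma_n^\varepsilon$.*

*Proof* Otherwise $w=\sum\rho_jv_j$ converges in $H^1$ by Lemma 3.1, so $\hat w(\mu)=O(1/\mu)$. The function $\int h(\cdot+\tau)\,d\nu(\tau)$ is orthogonal to $\ker\mathcal H$ and has coefficients $\lambda_j\rho_j$. It therefore equals $\mathcal Hw$. Comparing Dirichlet series gives $\hat\nu(\mu)=\hat w(\mu)$ for all $\mu\in\mathcal M$, a contradiction. □

PROPOSITION 3.5 *Assume that $\rho=\beta$ or that the $\sigma_j$ are distinct. Let $0<\varepsilon<1/2$, $\kappa>0$ and $p\in\{1,2\}$. For infinitely many $\ell$ there is $s\in[\kappa L^p,\kappa(2L)^p]$ such that*

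$$
|E_\ell(s)|\ge\sigma_\ell^{-1+\varepsilon}.
$$

*Proof* We compare consecutive truncations, as in the proof of the error bound in [4]. For real $s\ge1$ and an admissible order $k$, let $x_k=(s-\tilde A^\top)^{-1}\rho$ be computed at order $k$ and padded with zeros. We first show that consecutive admissible orders $k'<k$ satisfy

$$
|E_k(s)-E_{k'}(s)|\ge\sigma_k^{-1}|x_k-x_{k'}|^2.\tag{8}
$$

Work at order $k$, and put $x=x_k-x_{k'}$ and $w=(s-\tilde A^\top)x$. Then $w_i=0$ for $i\le k'$, and

$$
w_i=\rho_i+\sum_{j\le k'}\tilde A_{ji}(x_{k'})_j,\qquad k'<i\le k.
$$

All indices with $w_i\neq0$ share one eigenvalue $\lambda_*=\pm\sigma_k$. This is clear if the singular values are distinct. If $\rho=\beta$, the last identity in (5) shows that $\beta_i=0$ implies $w_i=0$. It also shows that $\lambda_i=-\lambda_j$ implies $\beta_i\beta_j=0$.

The matrix $Z=\Lambda^{-1}(s-\tilde A^\top)$ is symmetric. We have $E_k=x_k^\top Zx_k$, $E_{k'}=x_{k'}^\top Zx_{k'}$ and $x_{k'}^\top Zx=0$. Hence

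$$
E_k-E_{k'}=x^\top\Lambda^{-1}w=\lambda_*^{-1}\big(s|x|^2+\tfrac12(\beta^\top x)^2\big),
$$

which proves (8).

Put $\varepsilon'=\varepsilon/8$ and take a large $n$ with $|\rho_n|\ge\sigma_n^{\varepsilon'}$. Let $N\ge n$ be the admissible order with $\sigma_N=\sigma_n$. In the rest of this proof, $\sigma$ and $\preceq$ refer to order $N$. Take $s=\kappa\log^p(1/\sigma)$, and let $m$ be the number of singular values larger than $\sigma^{1-2\varepsilon'}$. Then $m<n$, and row $n$ of the equation for $x_N$ reads

$$
\rho_n=\big[(s-\tilde A^\top)(x_N-x_m)\big]_n-\sum_{i\le m}\tilde A_{in}(x_m)_i.
$$

Since $\tilde A_{in}=\lambda_n\tilde A_{ni}/\lambda_i$ and $|x_m|\preceq1$, the last sum is $\preceq\sigma^{2\varepsilon'}$. Thus $\sigma^{\varepsilon'}\preceq|x_N-x_m|$.

As $N\preceq1$, some consecutive admissible orders $m\le k'<k\le N$ satisfy $|x_k-x_{k'}|\ge\sigma^{2\varepsilon'}$. Also $\sigma_k\le\sigma^{1-2\varepsilon'}$. By (8), one of the two orders, say $\ell$, satisfies

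$$
|E_\ell(s)|\ge\sigma^{-1+7\varepsilon'}\ge\sigma_\ell^{-1+\varepsilon}.
$$

Finally, $E_\ell(s)\preceq1/\sigma_\ell$ forces $\sigma\le\sigma_\ell\le\sigma^{1/2}$. So $s$ lies in the stated interval, and $\ell\to\infty$ as $n\to\infty$. □

We pass from transfer functions to a finite horizon by the following observation.

LEMMA 3.6 *Let $o+a_1*o=a_2$ on $(0,\infty)$, where $|a_1(t)|,|a_2(t)|\le B(1+t)^3$. Put $O(\zeta)=\int_0^Te^{-\zeta t}o(t)\,dt$. Then, for $\operatorname{Re}\zeta\ge1$,*

$$
|(1+\hat a_1(\zeta))O(\zeta)-\hat a_2(\zeta)|\le C_TB\,e^{-T\operatorname{Re}\zeta}\big(1+\|o\|_{L^1(0,T)}\big).
$$

*Proof* Let $o_T=o1_{[0,T]}$. The function $o_T+a_1*o_T-a_2$ vanishes on $(0,T)$. For $t>T$ it is bounded by $B(1+t)^3(1+\|o_T\|_{L^1})$. Take its Laplace transform. □

## 4 Divergence analysis

Throughout this section the domains are separated.

### 4.1 *Jumps of the balanced modes*

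The interfaces $\partial\Omega_c$ and $\partial\Omega_o$ divide $\Omega$ into finitely many smooth pieces. Let $\|U\|_N$ be the largest $C^N$ norm of $U$ on the closures of these pieces. On an interface, $\partial_n$ is the outer normal derivative and $[U]$ is the inner trace minus the outer trace.

LEMMA 4.1 *For fixed $N$ and $i,j\le\ell$, we have $\|\phi_j\|_N,\|\psi_i\|_N\preceq1$. Moreover, $[\Delta\phi_j]=-\beta_j$ on $\partial\Omega_o$, $[\Delta\psi_i]=-\beta_i$ on $\partial\Omega_c$, and*

$$
-\frac13\int_{\partial\Omega_o}[\partial_n\Delta(\psi_i\phi_j)]=\lambda_i\gamma_i\beta_j,\qquad-\frac13\int_{\partial\Omega_c}[\partial_n\Delta(\psi_i\phi_j)]=\beta_i\lambda_j\gamma_j.\tag{9}
$$

*Proof* Integration by parts gives $-A\mathcal R_cv=v(0)c+\mathcal R_cv'$, and hence

$$
\mathcal R_cv=\sum_{k<K}v^{(k)}(0)(-A)^{-k-1}c+(-A)^{-K}\mathcal R_cv^{(K)}.
$$

By elliptic regularity for transmission problems [10, Chapter 4], each $(-A)^{-k-1}c$ is smooth up to $\partial\Omega$ and up to $\partial\Omega_o$ from either side. The last term lies in $H^{2K}(\Omega)$. Together with (4), this proves the norm estimate. It also shows that $\phi_j$ and $\mathcal R_cv_j'$ are $C^1$ across $\partial\Omega_o$ and smooth across $\partial\Omega_c$. The same statements hold for $\psi_i$ with the interfaces exchanged.

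On $\partial\Omega_o$ we therefore have $[\Delta\phi_j]=-\beta_j$ and $[\partial_n\Delta\phi_j]=0$. Continuity of $\nabla\phi_j$ implies $[\nabla^2\phi_j]=-\beta_jnn^\top$. Since $\psi_i$ is smooth there, the product rule gives

$$
[\partial_n\Delta(\psi_i\phi_j)]=\partial_n\psi_i[\Delta\phi_j]+2\nabla\psi_i\cdot[\nabla^2\phi_j]n=-3\beta_j\partial_n\psi_i.
$$

Finally, $\int_{\partial\Omega_o}\partial_n\psi_i=(c,A\psi_i)=\langle h',v_i\rangle=\lambda_i\gamma_i$. The other interface is treated in the same way. □

Next we approximate these jump functionals by smooth functions.

LEMMA 4.2 *Fix $N\ge4$, one of the two interfaces $\Sigma$, and a differential operator $\mathcal D$ of order at most three with smooth coefficients near $\Sigma$. For small $\eta>0$ there are $\vartheta,\chi\in C_c^\infty(\Omega)$ with the following properties for all $k$ and all piecewise smooth $U$.*

*(i) The function $\vartheta$ is supported within distance $2\eta$ of $\Sigma$, $\|\vartheta\|_{C^k}\le C_k\eta^{-k-4}$, and*

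$$
\Big|(\vartheta,U)-\int_\Sigma[\mathcal DU]\Big|\le C\eta^{N-3}\|U\|_N.
$$

*(ii) We have $\chi=1$ at distance at least $2\eta$ from $\partial\Omega$, $\|\chi\|_{C^k}\le C_k\eta^{-k}$, and*

$$
|(\chi^2-1,U)|\le C\eta^N\|U\|_N.
$$

*Proof* (i) Use normal coordinates $(x',\tau)$, $\tau>0$, on each side of $\Sigma$. After tangential integration by parts, each one-sided integral is a sum of terms $\int_\Sigma a_j(x')\partial_\tau^jU(x',0+)\,dx'$ with $j\le3$ and smooth $a_j$. Choose $w_j\in C_c^\infty(1,2)$ with $\int w_j\tau^id\tau=j!\,\delta_{ij}$ for $0\le i<N$. Replace $\partial_\tau^jU(x',0+)$ by $\eta^{-j-1}\int w_j(\tau/\eta)U(x',\tau)d\tau$. By Taylor's formula, the error is $O(\eta^{N-j}\|U\|_N)$. Summing the resulting densities and dividing by the Jacobian of the coordinates defines $\vartheta$.

(ii) Take a smooth $0\le Z_0\le1$ that vanishes near $0$ and equals $1$ on $[\tau_0,\infty)$. If $\tau_0$ is small, the first $N$ moments of $Z_0^2-1$ on $(0,2)$ can be cancelled by some $w\in C_c^\infty(1,2)$ with $|w|\le1/2$. Then $Z=Z_0\sqrt{1+w}$ is smooth and $Z^2-1=Z_0^2-1+w$. Put $\chi=Z(\operatorname{dist}(\cdot,\partial\Omega)/\eta)$ and apply Taylor's formula to the product of $U$ and the Jacobian. □

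THEOREM 4.3 *For separated domains, the balanced projections $\Pi_\ell=\sum_{j\le\ell}\lambda_j^{-1}(\psi_j,\cdot)\phi_j$ on $L^2(\Omega)$ satisfy*

$$
\limsup_{\ell\to\infty}\frac{\log\|\Pi_\ell\|}{\log(1/\sigma_\ell)}=1.
$$

*Proof* The upper bound follows from $\|\Pi_\ell\|\le\|\mathcal R_b\|\|\mathcal R_c\|/\sigma_\ell$. For the lower bound, fix a small $\varepsilon$ and take a large $n$ with $|\beta_n|\ge\sigma_n^\varepsilon$. Let $\ell'<n\le\ell$ be consecutive admissible orders. Apply Lemma 4.2(i) with $\eta=\sigma^\varepsilon$, $N$ large, and $\mathcal D$ a multiple of $\Delta$. By Lemma 4.1 we obtain $\vartheta_o,\vartheta_c$ of norm $O(\sigma^{-4\varepsilon})$ such that $(\vartheta_o,\phi_j)$ and $(\vartheta_c,\psi_j)$ both equal $\beta_j+O(\sigma^2)$.

By (5), all $j\in(\ell',\ell]$ with $\beta_j\neq0$ have the same eigenvalue. Therefore

$$
|(\vartheta_o,(\Pi_\ell-\Pi_{\ell'})\vartheta_c)|\ge\sigma^{-1+2\varepsilon}-o(1).
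$$

One of the two projections thus has norm at least $\sigma^{-1+11\varepsilon}$. Since $\sigma_{\ell'}\ge\sigma$ and $\varepsilon$ is arbitrary, the result follows. □

### 4.2 *Instability under small potentials*

THEOREM 4.4 *Let the domains be separated, and let $k\in\mathbb N$ and $\varepsilon_0>0$. There are $\kappa_0>0$, an infinite sequence of admissible orders $\ell$, and functions $y_\ell\in C_c^\infty(\Omega)$ such that the time-independent potentials $q_\ell=3y_\ell^2$ have the following properties.*

*(i) $\|q_\ell\|_{C^k}+\|y_\ell\|_{C^k}^2\le\sigma_\ell^{1/2-\varepsilon_0}$.*

*(ii) The matrix $\tilde A-\tilde F(q_\ell)$ has a real eigenvalue larger than $\kappa_0\log^2\sigma_\ell$.*

*(iii) For each $T>0$ and all sufficiently large $\ell$ in the sequence,*

$$
\|\tilde{\mathcal G}_\ell(q_\ell)\|\ge\exp(\kappa_0T\log^2\sigma_\ell).
$$

*Proof* Fix $\varepsilon>0$ with $(2k+7)\varepsilon<\min(\varepsilon_0,1/2)$, and $\kappa>0$ with $2C_0\sqrt\kappa<\varepsilon$. Take large $\ell$ and $s\in[\kappa L^2,4\kappa L^2]$ from Proposition 3.5, with $\rho=\beta$ and $p=2$. Write $E=E_\ell(s)$. Lemmas 2.1 and 3.2 give

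$$
|E|\ge\sigma^{-1+\varepsilon},\qquad|G_2|\ge\sigma^\varepsilon,\qquad|G_1^2/G_2|\ge(1-o(1))\sigma^\varepsilon.\tag{10}
$$

*Construction of the potential.* For a parameter $\tau\in[1/2,2]$, put

$$
m_o=|EG_2|^{-1/2}\le\sigma^{1/2-\varepsilon},\qquad m_c=\tau m_o\operatorname{sgn}(EG_2).
$$

Apply Lemma 4.2 at both interfaces, with $\mathcal D=-\frac13\partial_n\Delta$, $\eta=\sigma^\varepsilon$ and $(N-3)\varepsilon\ge7$. With $a=\sigma^{1/2-6\varepsilon}$, define

$$
q=a\chi^2+m_o\vartheta_o+m_c\vartheta_c,\qquad y=\chi\sqrt{(a+m_o\vartheta_o+m_c\vartheta_c)/3}.
$$

The $C^j$ norm of $(m_o\vartheta_o+m_c\vartheta_c)/a$ is $O(\eta^{1-j})$, and $\chi=1$ on its support. Hence $y\in C_c^\infty(\Omega)$, $q=3y^2$ and $\|y\|_{C^k}^2\le Ca\eta^{-2k}$. This proves (i).

By (9) and Lemma 4.2,

$$
\tilde A-\tilde F(q)=A_1-UV^\top,\qquad U=[m_o\gamma,\ m_c\Lambda^{-1}\beta],\qquad V=[\beta,\ \Lambda\gamma].\tag{11}
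$$

Here $A_1=\tilde A-aI+\mathcal E$, where $\|\mathcal E\|\le\sigma^5$ and $\mathcal E$ depends continuously on $\tau$. In particular, $\|e^{tA_1}\|\le1$ for $t\ge0$.

*The unstable eigenvalue.* Consider the $3\times3$ matrix

$$
\mathcal T(\zeta)=\operatorname{diag}(1,1,0)+[V,\ \Lambda\beta]^\top(\zeta-A_1)^{-1}[U,\ \beta].
$$

Let $D_2$ be its leading $2\times2$ minor and $D_3$ its determinant. Put $\omega=s-a$, $X=\beta^\top R(s)\gamma$ and $Y=\beta^\top R(s)\beta$, so that $X,Y\preceq1$. Since $\Lambda R\Lambda^{-1}=R^\top$,

$$
\mathcal T(\omega)=\begin{pmatrix}1+m_oX&m_cE&Y\\m_oG_2&1+m_cX&G_1\\m_oG_1&m_cY&G_0\end{pmatrix}+O(\sigma^3).\tag{12}
$$

Thus $D_2(\omega)=1-\tau+o(1)$, uniformly in $\tau$. We fix $\tau$ so that $D_2(\omega)=0$. By (11),

$$
\det(\omega-\tilde A+\tilde F(q))=\det(\omega-A_1)D_2(\omega)=0.
$$

This proves (ii) with $\kappa_0=\kappa/2$.

*Growth of the output.* Expanding (12) and using $D_2(\omega)=0$ gives

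$$
D_3(\omega)=m_om_c(EG_1^2+G_2Y^2)-G_1Y(m_o+m_c+2m_om_cX)+O(\sigma^2).
$$

The first term is $\tau G_1^2/G_2$ and the others are $O(\sigma^{1/2-2\varepsilon})$. By (10), $|D_3(\omega)|\ge\sigma^\varepsilon/4$.

By the Sherman-Morrison-Woodbury formula, the transfer function of (7) is $D_3/D_2$. Let $o$ be the output for $r\equiv1$. Then $o+a_1*o=a_2$, where $1+\hat a_1=D_2$ and $\hat a_2(\zeta)=D_3(\zeta)/\zeta$. The entries of $[V,\Lambda\beta]^\top e^{tA_1}[U,\beta]$ are bounded by $\sigma^{-2}$ for $t\ge0$. Hence Lemma 3.6 applies with $B=C\sigma^{-6}$. At $\zeta=\omega$ it yields

$$
\frac{\sigma^\varepsilon}{4\omega}\le C_T\sigma^{-6}e^{-T\omega}\big(1+\|o\|_{L^1(0,T)}\big).
$$

Since $\|o\|_{L^1(0,T)}\le T\|\tilde{\mathcal G}_\ell(q)\|$ and $\omega\ge\kappa L^2-1$, we obtain (iii). □

By Lemma 3.1, the lower bound in (iii) is at least $e^{c_1T\ell}$ for some $c_1>0$. Omitting the potential from (3) altogether would give an error of only $\delta_\ell+C\|q_\ell\|_\infty$, which tends to zero.

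### 4.3 *Divergence at a fixed state*

THEOREM 4.5 *Let the domains be separated, and let $T>0$ and $k\in\mathbb N$. There is a source $f\in C^\infty([0,T]\times\overline\Omega)$, with arbitrarily small $C^k$ norm, for which the following holds. For every target $z$ in a dense $G_\delta$ subset of $L^2(0,T)$, the reduced gradients of* (1) *at $u=0$ are unbounded in $L^2(0,T)$ as $\ell\to\infty$.*

*Proof* Choose disjoint open intervals $I_n\subset(0,T)$ and functions $\chi_n\in C_c^\infty(I_n)$ equal to $1$ on subintervals $J_n$. Let $\varepsilon_1>0$. Apply Theorem 4.4 with $\varepsilon_0=1/4$, smoothness $n+k+2$ and horizon $|J_n|$. It provides increasing orders $\ell_n$ and functions $y_n$ such that

$$
\|\chi_ny_n\|_{C^{n+k+2}}\le2^{-n}\varepsilon_1
$$

and the reduced input-output map on $J_n$, with potential $3y_n^2$, has norm at least $n$.

The function $y=\sum\chi_ny_n$ is smooth. It is the state for $u=0$ and $f=\partial_ty-\Delta y+y^3$, and $\|f\|_{C^k}\to0$ as $\varepsilon_1\to0$. If $r$ is supported in $J_n$, the reduced adjoint vanishes at later times, and its values on $J_n$ depend only on the potential on $J_n$. Hence $\|\tilde{\mathcal G}_{\ell_n}(3y^2)\|\ge n$. By the Banach-Steinhaus theorem, $\tilde{\mathcal G}_{\ell_n}(3y^2)r$ is unbounded for all $r$ in a dense $G_\delta$ set. Put $z=r+(c,y)$. □

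*Remark 4.6* The experiments in [2] start from $u_0=0$ and use a fixed step length. For the data of Theorem 4.5, a first reduced gradient step of this kind has unbounded cost as $\ell\to\infty$, since $\mathcal J(u_1)\ge\alpha\|u_1\|^2/2$. This does not contradict the estimates in [2]. It shows that the constant $\tilde\kappa_5$ there cannot be controlled by the size of the unprojected term, uniformly in the order. Several of those experiments use the same points for control and observation, which corresponds to Proposition 3.3(ii).

## 5 A rod with perturbed heat transfer coefficients

The potentials above were constructed for the purpose. We now show that the same mechanism acts on a fixed, elementary perturbation. Consider the time-reversed adjoint system

$$
\partial_tp=\partial_x^2p\ \text{ in }(0,1),\qquad(-\partial_xp+\theta_0p)(t,0)=0,\qquad(\partial_xp+\theta_1p)(t,1)=r(t),\tag{13}
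$$

with $p(0,\cdot)=0$ and output $p(t,0)$. The bases are computed for $\theta_0=\theta_1=\theta$, with $b$ and $c$ replaced by unit masses at $0$ and $1$. The weak form of (13), with its actual coefficients, is then projected onto them.

For example, take a rod heated at $x=0$ and observed at $x=1$, with the radiation law $\partial_ny+y^4=y_a^4$ at both ends. At the stationary state $y\equiv y_a>0$, its adjoint is (13) with $\theta_0=\theta_1=4y_a^3$. The target $y_a+1$ gives $r\equiv1$.

THEOREM 5.1 *Let $\theta,\theta_0,\theta_1>0$ with $\theta_0\ne\theta$ and $\theta_1\ne\theta$. For $r\equiv1$ and every $T>0$, the reduced outputs $o_\ell$ do not converge to the output of* (13) *as $\ell\to\infty$, not even weakly in $L^2(0,T)$.*

*Proof* The transfer function of (13) is

$$
\hat h_{\theta_0,\theta_1}(s)=\Big[\big(\sqrt s+\theta_0\theta_1/\sqrt s\big)\sinh\sqrt s+(\theta_0+\theta_1)\cosh\sqrt s\Big]^{-1}.\tag{14}
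$$

Let $h=h_{\theta,\theta}$. Its exponents satisfy $\mu_n\sim\pi^2n^2$, and its coefficients are bounded and nonzero. The rapid decay of (14) on vertical lines shows that $h$ is smooth and vanishes to infinite order at $0$. Thus (H) holds, and (6) remains valid for the nominal Robin form.

The singular values are distinct, by the classical argument of Gantmacher and Krein. Indeed, Hadamard's theorem gives $\hat h(s)=\hat h(0)\prod(1+s/\mu_n)^{-1}$. Hence $h$ is a Pólya frequency function [9, Chapter 7], that is, $\det(h(t_i-\tau_j))\ge0$ for increasing arguments. The kernel $\det(h(t_i+\tau_j))$ of the $n$th exterior power of $\mathcal H$ therefore has one sign on ordered tuples. It is analytic and not identically zero, so it is nonzero almost everywhere. By the Perron-Frobenius theorem for such kernels [15, Section XIII.12], its largest singular value $\sigma_1\cdots\sigma_n$ is simple. This means $\sigma_n>\sigma_{n+1}$.

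Let $d\nu=K(t,1,1)\,dt$, where $K$ is the nominal heat kernel. Then

$$
\hat\nu(s)=\big(\cosh\sqrt s+\theta\sinh\sqrt s/\sqrt s\big)\hat h(s)\sim s^{-1/2},
$$

so Proposition 3.5 applies. By reflection symmetry, $\phi_j(1)=\psi_j(0)=\rho_j$ and $\phi_j(0)=\psi_j(1)=\lambda_j\beta_j$. With $d_i=\theta_i-\theta$, the reduced system is (7) with

$$
\tilde F=d_0\Lambda^{-1}\rho\beta^\top\Lambda+d_1\beta\rho^\top.
$$

Solving for $\beta^\top\Lambda\xi$ and $\rho^\top\xi$ shows that its transfer function is $G_0/D$, where

$$
D=(1+d_0X)(1+d_1X)-d_0d_1E_\ell G_0,\qquad X=\rho^\top R\beta.
$$

Let $\varepsilon=\min(1,T/2)/5$. Take $\ell$ and $s\in[L,2L]$ from Proposition 3.5. By Lemma 3.2 and (14), $G_0(s)=\sigma^{o(1)}$. Since $X\preceq1$ and $d_0d_1\ne0$, we get $|D(s)|\ge\sigma^{-1+2\varepsilon}$ for large $\ell$.

Suppose that $o_\ell$ converges weakly to the exact output $o$. Then $\|o_\ell\|_{L^1(0,T)}\le B_0$ for some $B_0\ge1$. Let $O_\ell$ be the truncated transform in Lemma 3.6. That lemma applies with $1+\hat a_1=D$, $\hat a_2=G_0/\zeta$ and $B\preceq\sigma^{-1}$. On the circle $|\zeta-s|=s/2$ it gives

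$$
DO_\ell\preceq1+\sigma^{-1+T/2},\qquad\text{hence}\qquad|DO_\ell|\le\sigma^{-1+4\varepsilon}.
$$

The mean of $\log|D|$ on this circle is at least $\log|D(s)|\ge(1-2\varepsilon)L$. The function $w=\log(|O_\ell|/B_0)$ is subharmonic and nonpositive in the right half-plane, and its mean on the circle is therefore at most $-2\varepsilon L$. Poisson's inequality yields $w\le-2\varepsilon L/3$ for $|\zeta-s|\le s/4$.

This smaller disc contains the disc $|\zeta-s|\le|\zeta+s|/9$. By the maximum principle on the complement of the latter in the right half-plane,

$$
w(x)\le-\frac{2\varepsilon L}{3\log9}\log\frac{s+x}{s-x}\le-\frac{\varepsilon x}4,\qquad0<x\le\frac{4s}5.
$$

Letting $\ell\to\infty$, we obtain $|\int_0^Te^{-xt}o(t)\,dt|\le B_0e^{-\varepsilon x/4}$ for all $x>0$. However, $o$ is bounded on $(0,\infty)$, so this integral equals $\hat h_{\theta_0,\theta_1}(x)/x+O(e^{-Tx})$. By (14), it exceeds $e^{-2\sqrt x}$ for large $x$. This is a contradiction. □

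## 6 Conclusions

For the heat equations with one input and one output studied here, the analysis shows the following.

- With collocated domains, the gradient error is at most $\delta_\ell+C\|q\|_\infty$ times the norm of the residual. With separated domains, no bound of this form holds uniformly in the order. Raising the order can make the reduced gradient arbitrarily inaccurate, even at one fixed, small and smooth state.

- With separated domains, potentials of size $O(\sigma_\ell)$ are harmless, while for infinitely many orders some smooth potentials of size $\sigma_\ell^{1/2-\varepsilon}$ cause instability. We have not determined the exact exponent between $1/2$ and $1$, nor shown that every large order is affected.

- For the rod, convergence fails under every change of both heat transfer coefficients. It remains open whether a single smooth, time-independent interior potential can cause divergence in the setting of Section 4.
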